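# The Complexity of Language Inclusion and Maximality for Ordered Tree Patterns with Height-constrained Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A height-constrained ordered tag tree pattern has variables that stand for trees of restricted trunk length and height. Suzuki et al. observed that the language of one such pattern can be included in that of another although no substitution relates the two. They therefore defined maximal frequency by substitution. Under their assumptions on edge labels, we determine the complexity of comparing these patterns by their languages. First, we prove that inclusion is coNEXPTIME-complete when the bounds of the variables are written in binary, even for patterns without variable-chains, tags or keywords. Hence no efficiently checkable replacement for substitution characterizes inclusion. Next, we prove that with bounds in unary the problem is PSPACE-complete, and coNP-complete for patterns without variable-chains. Finally, we prove that it is $\Pi_2^p$-complete to decide whether a frequent pattern without variable-chains, with bounds at most the height of the data, is most specific as a language. This holds already for six trees of height 4 and a pattern that is maximally frequent with respect to substitution.

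**Keywords:** ordered tree pattern, height-constrained variable, language inclusion, maximal frequency, computational complexity

## 1. Introduction

A pattern mined from tree structured data is informative when it matches many of the given trees and as few other trees as possible. The natural measure of specificity is thus inclusion between languages, where the language $L(t)$ of a pattern $t$ is the set of trees that it matches. For ordered tree patterns with unconstrained variables, a label that no pattern edge accepts reduces inclusion to a single matching test, and inclusion agrees with substitution. Learning and mining algorithms for such patterns rest on this fact [2], [4].

Height-constrained variables (*HC-variables*) [1], [3] allow a pattern to express distances. An $(i,j)$-HC-variable stands for a tree of height at most $j$ whose trunk has length at least $i$. Matching still takes polynomial time [3]. However, Suzuki et al. [1, Section 3.2] gave patterns $s,t$ such that $L(s)\subsetneq L(t)$ and $s$ is not a substitution instance of $t$. For this reason their algorithm enumerates patterns that are maximally frequent with respect to substitution. Two questions remain. Can substitution be repaired so that it captures inclusion? Can we tell whether an output of the algorithm is really a most specific description of the data?

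We answer both questions by completeness results. The complexity of deciding $L(s)\subseteq L(t)$ is as follows (Theorems 1 and 2). A variable-chain is a pair of consecutive variables with no branching between them, and the patterns mined in [1] have none.

| | bounds in unary | bounds in binary |
|---|---|---|
| no variable-chains | coNP-complete | coNEXPTIME-complete |
| arbitrary patterns | PSPACE-complete | coNEXPTIME-complete |

Thus height constraints move inclusion from polynomial time to provable intractability. With binary bounds it has no short certificates, which rules out any repair of substitution unconditionally. Theorem 3 concerns the mining problem itself, where all bounds are small. It shows that recognizing the most specific frequent patterns is $\Pi_2^p$-complete, even among the outputs of the algorithm of [1].

The exponential lower bound comes from comb-shaped trees with very long teeth. On such a tree, a height constraint measures an exact distance across exponentially many teeth. The matching upper bound comes from a complementary observation. When a trunk passes a branch at least as high as the one it enters, the height constraint can no longer distinguish positions inside the latter.

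Related work is as follows. Shoudai et al. [3] find one least general pattern without variable-chains in polynomial time, given at least two edge labels. Theorem 3 shows that recognizing a given one is much harder in the model of [1]. Query learning with height bounds is studied in [5], and matching of unordered HC-patterns in [6]. We know of no earlier classification of inclusion for HC-patterns. Containment of XPath tree patterns is coNP-complete [7], and becomes harder with disjunction, schemas or variables [8]. Most specific conjunctive queries are studied in [11], and maximal frequent subtrees of bounded height in [12].

We borrow several ideas. Small canonical counterexamples, and the simulation of a union by sliding one pattern along another, appear in Miklau and Suciu [7]; see also [9]. Listing the possible errors in an exponentially long word goes back to Stockmeyer and Meyer [10]. Lemma 9 is a tell-tale property in the sense of Angluin [15].

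Section 2 gives the definitions and states the theorems. Section 3 treats inclusion, Section 4 treats maximality, and Section 5 concludes the paper.

## 2. Height-Constrained Ordered Tag Tree Patterns

A *tree* is a rooted ordered tree whose edges are labeled with words from a set $\Lambda$. For a vertex $y$ of $T$, let $T[y]$ be the subtree rooted at $y$. Let $T-y$ be $T$ without the proper descendants of $y$.

**Definition 1 (Edge labels)** An edge of a pattern carries one of the following labels.

- A *tag* $w\in Tag$ accepts only $w$.
- A *keyword* $/k/\in KW$, where $k\in\Lambda$, accepts the words containing $k$.
- The *wildcard* $?$ accepts the words in a set $\Lambda_?$.

As in [1], we assume that no keyword accepts a tag, that the words accepted by tags and keywords form a proper subset of $\Lambda_?$, and that $\Lambda_?\subsetneq\Lambda$. We assume that membership in $\Lambda_?$ is decidable in polynomial time. Fix a word $a$ accepted only by the wildcard, and a word $\#\notin\Lambda_?$.

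**Definition 2 (Pattern)** We write patterns and trees as terms.

- $\varepsilon$ is a single vertex.
- $p\oplus q$ identifies the roots of $p$ and $q$, with the children from $p$ first.
- $\ell\cdot p$ joins a new root to the root of $p$ by an edge labeled $\ell$.
- $[i,j]\cdot p$, for $1\le i\le j$, joins them by an $(i,j)$-HC-variable.

We omit a final "$\cdot\,\varepsilon$", and $\cdot$ binds more tightly than $\oplus$. Every pattern or tree is uniquely a sum of *branches*, one for each child of the root. The *height* of a pattern is the maximum weight of a path from the root, where an edge weighs 1 and an $(i,j)$-HC-variable weighs $j$. A *wildcard pattern* has no tags or keywords. A pattern is *chain-free* if it has no variable-chain, that is, no subterm $[i,j]\cdot[i',j']\cdot p$.

**Definition 3 (Language)** We set $L(\varepsilon)=\{\varepsilon\}$ and

- $L(p\oplus q)=\{T\oplus T' : T\in L(p),\ T'\in L(q)\}$,
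- $L(\ell\cdot p)=\{w\cdot T : \ell\text{ accepts }w,\ T\in L(p)\}$,
- $T\in L([i,j]\cdot p)$ if and only if $T$ has a vertex $y$ of depth at least $i$ such that $T[y]\in L(p)$ and $T-y$ has height at most $j$.

The pattern $p$ *matches* $T$ if $T\in L(p)$. In the last rule, $T-y$ is the *piece* of the variable, and the path from the root to $y$ is its *trunk*.

This is the definition by bindings in [1], written recursively. A match gives each vertex of $p$ an *image* in $T$, and partitions the edges of $T$ among the edges and pieces of $p$. No tree in $L(p)$ is higher than $p$. The pattern $[i,j]$ matches exactly the trees of height between $i$ and $j$.

A *substitution* replaces variables with patterns that obey their constraints, and may specialize edge labels [1]. If $s$ is obtained from $t$ by a substitution, then $L(s)\subseteq L(t)$.

**Example 1** Let
$$s=[1,1]\oplus{?}\cdot[1,1]\oplus{?}\cdot[1,2]\oplus{?}\cdot[2,2]\oplus[1,1],$$
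$$t=[1,3]\oplus{?}\cdot[1,1]\oplus{?}\cdot[2,2]\oplus[1,3].$$
In a tree of $L(s)$, the subtrees below the three wildcard edges have heights $1,1,2$ or $1,2,2$. Hence $L(s)\subseteq L(t)$. No substitution turns $t$ into $s$, because the two cases need different alignments.

Let $\mathcal D$ be a nonempty finite set of trees, let $h_{\mathcal D}$ be their maximum height, and let $0<\sigma\le1$ be rational. A pattern is *$\sigma$-frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$.

**Definition 4 (Maximality)** Let $t$ be a $\sigma$-frequent chain-free pattern over $Tag$ and $KW$, and let $p$ range over all such patterns. We call $t$ *substitution-maximal* if every $p$ obtained from $t$ by a substitution is isomorphic to $t$. This is the maximal frequency of [1]. We call $t$ *language-maximal* if no $p$ satisfies $L(p)\subsetneq L(t)$.

We consider two problems.

**Inclusion**
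**Instance:** Patterns $s$ and $t$.
**Question:** Does $L(s)\subseteq L(t)$ hold?

**Language-Maximality**
**Instance:** $\mathcal D$, $\sigma$, finite sets $Tag$ and $KW$, and a chain-free pattern $t$ whose bounds are at most $h_{\mathcal D}$.
**Question:** Is $t$ $\sigma$-frequent and language-maximal?

**Theorem 1** With bounds in binary, Inclusion is coNEXPTIME-complete. It is hard already for chain-free wildcard patterns.

**Theorem 2** With bounds in unary, Inclusion is PSPACE-complete. If $t$ is required to be chain-free, it is coNP-complete, and it is hard already for two chain-free wildcard patterns of height at most 4.

**Theorem 3** Language-Maximality is $\Pi_2^p$-complete. It is hard already when $|\mathcal D|=6$, $h_{\mathcal D}=4$, $\sigma=1$, $Tag=KW=\emptyset$, and $t$ is substitution-maximal.

We first restrict the labels of counterexamples. A tree in $L(s)$ is a *generic instance* of $s$ if, in some match, tags are matched to themselves, each keyword $/k/$ to $k$, and each wildcard to $a$, while all edges in pieces are labeled $\#$. Let $\min(s)$ and $\max(s)$ be the generic instances in which each $(i,j)$-HC-variable becomes a path of length $i$ and $j$, respectively.

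**Lemma 1** If $L(s)\not\subseteq L(t)$, then some generic instance of $s$ is not in $L(t)$.

*Proof.* Take $T\in L(s)\setminus L(t)$ and relabel it generically along a match of $s$. By Definition 1, every pattern label that accepts the new word on an edge also accepts the old word. So a match of $t$ with the new tree would be a match with $T$. □

## 3. Complexity of Inclusion

### 3.1 Elimination of Unions

Let $s,t_0,\dots,t_m$ be patterns, where $m\ge1$ and $t_1={?}$ is a single edge. Assume that every tree matched by $s$, or by some $t_k$ with $k\ne1$, has at least two edges. Let $B\ge2$ bound the heights of all these patterns, and put $F=[1,B]$. Define
$$M=3m^3+1,\qquad g_k=kM^2+k^2M+k^3\quad(0\le k\le m),\qquad G=g_m .$$

A sum $g_i+g_j+g_k$ determines the first three power sums of $i,j,k$, and hence the multiset $\{i,j,k\}$. Since $g_0=0$, it follows that the differences $g_k-g_i$ with $k\ne i$ are pairwise distinct. They all have absolute value greater than 1.

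For $0\le q\le G$, let $P_q=t_k$ if $q=g_k$, and let $P_q=F$ otherwise. For $-G\le q\le G$, let
$$S_q=\begin{cases}s&\text{if }q=0,\\ t_k&\text{if }q=g_k-g_i\text{ with }k\ne i,\\ F&\text{otherwise.}\end{cases}$$
Put
$$t^*=[1,B+1]\oplus\bigoplus_{q=0}^{G}{?}\cdot P_q\oplus[1,B+1],\qquad s^*=[1,1]\oplus\bigoplus_{q=-G}^{G}{?}\cdot S_q\oplus[1,1].$$
These patterns can be computed in polynomial time. They are chain-free if the given patterns are.

Let $X=(X_q)$ be a sequence of trees indexed by an interval of integers. We say that $t^*$ *fits $X$ at $\delta$* if $X_{\delta+q}$ is defined and lies in $L(P_q)$ for all $0\le q\le G$. We call $X$ *clean* if $X_q\in L(t_1)$ holds only for indices $q=g_1-g_i$ with $i\ne1$. Let
$$\mathrm{Row}(X)=\#\oplus\bigoplus_q a\cdot X_q\oplus\# .$$
If all $X_q$ have height at most $B$, then $t^*$ matches $\mathrm{Row}(X)$ if and only if it fits $X$ at some $\delta$.

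**Lemma 2** Let $X=(X_q)_{-G\le q\le G}$.

(a) If $X_q\in L(S_q)$ for all $q$, and $X_0\in L(t_i)$, then $t^*$ fits $X$ at $-g_i$.

(b) If $X$ is clean and $t^*$ fits $X$ at $\delta$, then $\delta=-g_i$ and $X_0\in L(t_i)$ for some $i$.

*Proof.* (a) The pattern $P_{g_i}=t_i$ meets $X_0$. For $k\ne i$, the pattern $P_{g_k}=t_k$ meets $X_{g_k-g_i}\in L(t_k)$. Finally, $F$ matches every $X_q$.

(b) Since $X_{\delta+g_1}\in L(t_1)$, we have $\delta+g_1=g_1-g_i$ for some $i$. Then $P_{g_i}=t_i$ meets $X_0$. □

**Lemma 3** $L(s^*)\subseteq L(t^*)$ if and only if $L(s)\subseteq\bigcup_k L(t_k)$.

*Proof.* Suppose that $L(s)$ is included in the union. For any tree in $L(s^*)$, Lemma 2(a) aligns the wildcard edges at the root of $t^*$. The branches left over on each side form a tree of height between 1 and $B+1$. So $t^*$ matches the tree.

Conversely, let $C\in L(s)$ lie outside the union. Put $X_0=C$ and $X_q=\max(S_q)$ for $q\ne0$. This sequence is clean because $B\ge2$. Then $\mathrm{Row}(X)\in L(s^*)$, and $\mathrm{Row}(X)\notin L(t^*)$ by Lemma 2(b). □

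Adding the pattern $?$ to a list does not change which trees of $L(s)$ it covers. So it suffices to prove lower bounds for inclusion in a union of patterns, provided that the patterns match only trees with at least two edges. We call the members of the union *tests*.

### 3.2 Lower Bound for Binary Bounds

The following tiling problem is NEXPTIME-complete [13, Chapter 20]. Given a set of tiles, horizontal and vertical compatibility relations, a tile $\tau_0$, and $N\ge2$ in binary, is there a compatible tiling of the $N\times N$ square with $\tau_0$ in its first corner?

We first translate it into a problem on binary words. A *plain rule* is a nonempty word $\alpha$. It is violated by the words having $\alpha$ as a factor. A *gap rule* is a tuple $(\alpha,c,d,\beta)$ with nonempty words $\alpha,\beta$ and integers $1\le c\le d$. It is violated by the words having a factor $\alpha z\beta$ such that
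$$|z|\ge c\quad\text{and}\quad |z|+\mathrm{last}(z)\le d,$$
where $\mathrm{last}(z)\in\{0,1\}$ is the last bit of $z$. Given $K$, a nonempty word $\alpha_0$ with $|\alpha_0|<K$, and a set of rules, call a word *good* if it has length $K$, begins with $\alpha_0$, ends with 0, and violates no rule.

**Lemma 4** With numbers in binary, it is NEXPTIME-hard to decide whether a good word exists.

*Proof.* Let $\Gamma$ consist of the tiles and a separator $\diamond$, and let $r=\lceil\log_2|\Gamma|\rceil$. Give each $\gamma\in\Gamma$ a distinct code word
$$\bar\gamma=110\,b_10\,b_20\cdots b_r0$$
of length $b=2r+3$. In a concatenation of code words, the factor 11 occurs only at the beginning of a code word. Put $K=bN(N+1)$ and $\alpha_0=\bar\diamond\bar\tau_0$. Take the following rules:

- $\bar\gamma u$, for all $\gamma\in\Gamma$ and all $u\in\{0,1\}^b$ that are not code words;
- $\bar\diamond\bar\diamond$ and $(\bar\diamond,\,b,\,(N-1)b,\,\bar\diamond)$;
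- $(\bar\diamond,Nb,Nb,\bar\tau)$, for all tiles $\tau$;
- $\bar\tau\bar\tau'$, for all horizontally incompatible pairs;
- $(\bar\tau,Nb,Nb,\bar\tau')$, for all vertically incompatible pairs.

There are polynomially many rules, since $2^b=O(|\Gamma|^2)$.

The first group forces a good word to be a concatenation of code words. In such a word all occurrences of code words are aligned, so $\mathrm{last}(z)=0$ in every application of a gap rule. The next two groups force the form $\diamond\rho_1\diamond\rho_2\cdots\diamond\rho_N$, where each $\rho_k$ consists of $N$ tiles. The last two groups say that these rows form a tiling. Hence the good words are exactly the encodings of tilings. □

**Lemma 5** Inclusion is coNEXPTIME-hard for chain-free wildcard patterns with bounds in binary.

*Proof.* Take an instance constructed in Lemma 4. The *comb* of a word $w=w_1\cdots w_K$ is the following tree. The root has a single child $x_1$. For $1\le k\le K$, the vertex $x_k$ has two branches. The first is a path of length $K+w_k$, called its *tooth*. The second begins with an edge to $x_{k+1}$. The vertex $x_{K+1}$ is a leaf.

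For a bit $e$, a nonempty word $\alpha$, and a pattern $p$ with one branch, define
$$A(e;p)=[K+e,K+e]\oplus p,\qquad A(e\alpha;p)=[K+e,K+e]\oplus[1,1]\cdot A(\alpha;p).$$
With $c_0=K-|\alpha_0|$, let
$$s={?}\cdot A\bigl(\alpha_0;\ [c_0,c_0+K]\cdot([K,K]\oplus[1,1])\bigr).$$
This pattern has height $3K$. Put $W=[1,3K]$ and $Y=W\oplus W$. The tests are:

1. $W\cdot(W\oplus W\oplus W)$;
2. $W\cdot(W\cdot Y\oplus W)$;
3. $[K+1,3K]\cdot Y$;
4. $W\cdot([1,K-1]\oplus W)$ and $W\cdot([K+2,3K]\oplus W)$;
5. $W\cdot(W\oplus[2,K]\cdot Y)$;
6. $W\cdot A(\alpha;W)$, for each plain rule $\alpha$;
7. $W\cdot A\bigl(\alpha;[c+1,d+K]\cdot A(\beta;W)\bigr)$, for each gap rule $(\alpha,c,d,\beta)$.

All these patterns are chain-free and have polynomial size. On a tree of height at most $3K$, the pattern $W\cdot p$ matches if and only if $p$ matches the subtree at some non-root vertex. Call a vertex *branching* if it has at least two children.

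*Claim 1.* Up to labels, the trees in $L(s)$ matched by none of Tests 1–5 are exactly the combs of the words of length $K$ that begin with $\alpha_0$ and end with 0.

Such a comb, labeled with $a$, is in $L(s)$. Indeed, the variable $[c_0,c_0+K]$ can run from $x_{|\alpha_0|}$ to $x_K$, and its piece then has height at most $(c_0-1)+(K+1)$. Tests 1–4 clearly fail on the comb. In Test 5, the piece of $[2,K]$ would contain a tooth below its top vertex, and would have height more than $K$.

Conversely, let $T\in L(s)$ be matched by none of these tests. Its root has one child. By Test 1, every vertex has at most two children. By Test 2, the first branch of every branching vertex is a path. Thus all branching vertices lie on one path, which follows second branches.

The pattern $s$ provides branching vertices at depth 1 and at some depth at least $K$. By Test 3, none is deeper than $K$. Two consecutive branching vertices are therefore joined by a bare path of length less than $K$. By Test 5, this length is 1. So there is exactly one branching vertex at each depth $1,\dots,K$. By Test 4, their first branches have length $K$ or $K+1$.

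Finally, the match of $s$ gives the prefix $\alpha_0$ and the last bit 0. It also shows that the second branch at depth $K$ is a single edge. This proves Claim 1.

*Claim 2.* A test of type 6 or 7 matches the comb of $w$ if and only if $w$ violates the corresponding rule.

The pattern $A(\alpha;p)$ can match a subtree of the comb only at some $x_k$. It does so exactly when $\alpha$ occurs in $w$ at position $k$ and $p$ matches the second branch of $x_{k+|\alpha|-1}$. This settles type 6.

For type 7, let the long variable run from $x_k$ to $x_{k+g}$, where $g\ge2$, and put $z=w_{k+1}\cdots w_{k+g-1}$. The trunk has length $|z|+1$. Since each $w_l$ is a bit, $l+w_l$ is nondecreasing in $l$. The piece therefore has height
$$\max_{0<e<g}(e+K+w_{k+e})=K+|z|+\mathrm{last}(z).$$
The constraints of $[c+1,d+K]$ are thus exactly those of the gap rule. This proves Claim 2.

Hence a good word exists if and only if $L(s)$ is not included in the union of the tests. Lemmas 3 and 4 complete the proof. □

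### 3.3 Lower Bounds for Unary Bounds

Consider Boolean variables $z_1,\dots,z_n$, each declared existential or universal. Put
$$\chi_0=[1,2]\oplus{?}\oplus[1,2],\qquad \chi_1=[1,2]\oplus{?}\cdot{?}\oplus[1,2].$$
A *term* $D$ is a consistent conjunction of literals. Define $\pi(D)=\bigoplus_{k=1}^n{?}\cdot\pi_k$, where

- $\pi_k=[1,2]$ if $z_k$ does not occur in $D$;
- $\pi_k=[1+c,1+c]$ if $z_k$ is universal and $D$ requires $z_k=c$;
- $\pi_k=\chi_c$ if $z_k$ is existential and $D$ requires $z_k=c$.

The pattern $\pi(D)$ is chain-free and has height at most 3. Existential variables will be used in Section 4.

**Lemma 6** With bounds in unary, Inclusion is PSPACE-hard. It is coNP-hard for chain-free wildcard patterns of height at most 4.

*Proof.* For the second statement, take a DNF formula and declare all variables universal. Let $s$ be $\pi$ of the empty term. The heights of the $n$ subtrees of a tree in $L(s)$ encode an assignment, and $\pi(D)$ matches the tree if and only if this assignment satisfies $D$. So the formula is a tautology if and only if the patterns of its terms cover $L(s)$. Apply Lemma 3 with $B=3$.

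For the first statement, take a quantified formula $Q_0z_0\cdots Q_{n-1}z_{n-1}\psi$, where $\psi$ is in 3-CNF and has no tautological clause. Deciding its truth is PSPACE-complete [10]. Put $H=n+1$ and $s=[H,H]$. In a tree of height $H$, call a vertex *full* if it lies on a path of length $H$ from the root.

Each test has the form $f_0(f_1(\cdots f_{n-1}([1,1])\cdots))$, where $f_d$ is one of the following constructors.

| name | $f_d(p)$ | condition on $y_{d+1}$ |
|---|---|---|
| any | $[1,H]\cdot p$ | none |
| single | $[1,H-d-1]\cdot p$ | it has no full sibling |
| left | $[1,H]\cdot p\oplus[H-d,H]$ | it has a full sibling to its right |
| right | $[H-d,H]\oplus[1,H]\cdot p$ | it has a full sibling to its left |

The main path of a test has $H$ variables. In a match with a tree of height $H$, each of them must therefore have a trunk of length 1. It follows that the test matches if and only if some path $y_0,\dots,y_H$ from the root satisfies the conditions in the table.

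For an existential $z_d$, let *single* represent 0, and let both *left* and *right* represent 1. For a universal $z_d$, let *left* represent 0 and *right* represent 1. For each universal $z_d$, take the test with *single* at depth $d$. For each clause, take the at most eight tests that represent its falsifying values. All other constructors in these tests are *any*.

Suppose that the formula is true, and fix a winning strategy. Build a tree as follows. A vertex at a universal depth has two children, for the values 0 and 1 in this order. A vertex at an existential depth has one child if the strategy answers 0, and two children with identical subtrees if it answers 1. A vertex at depth $n$ has one leaf child. Every path of length $H$ represents a unique assignment, and this assignment satisfies $\psi$. So no test matches.

Conversely, suppose that no test matches $T\in L(s)$. The existential player walks down full vertices of $T$. At a universal depth there are at least two full children. She moves to the leftmost one for the value 0 and to the rightmost one for the value 1. At an existential depth she answers 0 if there is one full child and 1 otherwise, and moves to any full child. The resulting assignment falsifies no clause, so she wins.

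All bounds are polynomial in $n$, and Lemma 3 completes the proof. □

### 3.4 Upper Bounds

Fix $s$ and $t$. Let $n$ be their total number of vertices, $J\ge1$ a bound on their upper bounds, and $H\le nJ$ the height of $s$. By Lemma 1, counterexamples may be sought among the trees of height at most $H$ over a known set $\Lambda_0$ of $O(n)$ labels.

A *program* is a list of trees, each of which is $\varepsilon$, or $w\cdot U$, or $U\oplus U'$, for $w\in\Lambda_0$ and earlier members $U,U'$. It represents its last member.

**Lemma 7** Whether $s$ or $t$ matches the tree represented by a program can be decided in time polynomial in $J$ and the sizes of the patterns and the program. With bounds in unary, Inclusion is in PSPACE.

*Proof.* For $p\in\{s,t\}$, consider the following $O(nJ)$ sets of trees:

- the set $Z_r$ of trees of height at most $r$, for $0\le r\le J$;
- the sets $L(p[u])$, for the vertices $u$ of $p$;
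- for each $(i,j)$-HC-variable with lower end $v$ and each $1\le d\le j$, the set $R_{v,d}$ of trees $T$ having a vertex $y$ with $T[y]\in L(p[v])$, $d+\mathrm{depth}(y)\ge i$ and $d+\mathrm{height}(T-y)\le j$.

View a tree as the sequence of its branches, and write $\langle X\rangle$ for the set of branches $w\cdot T$ with $T\in X$. Then $Z_0=\{\varepsilon\}$, $Z_r=\langle Z_{r-1}\rangle^*$, and
$$L([i,j]\cdot p[v])=\langle Z_{j-1}\rangle^*\langle R_{v,1}\rangle\langle Z_{j-1}\rangle^* .$$
The set $R_{v,d}$ is the union of $L(p[v])$, present if $d\ge i$, and
$$\langle Z_{j-d-1}\rangle^*\langle R_{v,d+1}\rangle\langle Z_{j-d-1}\rangle^*,$$
present if $d<j$. The set $L(p[u])$ is the concatenation of the languages of the branches of $p[u]$.

Call the collection of these sets that contain a tree its *type*. By the equations above, each set is recognized by a finite automaton with $O(n)$ states that reads the label and the subtree type of each branch. For each member of a program, we compute its type and the transition relations that its branch sequence induces on these automata. This proves the first statement.

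For the second, guess a counterexample in depth-first order. For each of the at most $H+1$ open vertices, store only the current state sets of the automata. With unary bounds this takes polynomial space, and NPSPACE equals PSPACE. □

For binary bounds there may be doubly exponentially many types, so we need a coarser equivalence. An occurrence of a tree $U$ as a block of consecutive branches at a vertex $x$ is *covered* if $x$ has a further branch that is at least as high as $U$. Write $U\sim U'$ if $U$ and $U'$ have the same height, and replacing a covered occurrence of one with the other never changes membership in $L(s)$ or in $L(t)$. This is an equivalence relation.

**Lemma 8** The trees of height at most $H$ fall into at most $(H+1)^{O(n)}2^{O(n^2)}$ classes of $\sim$.

*Proof.* The *summary* of $U$ records its height and, for $p\in\{s,t\}$, the following information.

(i) For each vertex $v$ of $p$, it records the largest depth of a non-root vertex $y$ with $U[y]\in L(p[v])$, if there is one.

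(ii) For each run $b_k,\dots,b_l$ of consecutive branches at a vertex of $p$, it records whether $b_k\oplus\dots\oplus b_l$ matches $U$. It does the same for the variants in which $b_k$, $b_l$ or both are weakened. Here a branch $[i,j]\cdot p'$ is *weakened* by replacing it with $[1,j]$.

The number of summaries obeys the stated bound. Let $U$ and $U'$ have the same summary, and let $U\neq\varepsilon$ have a covered occurrence at a vertex $x$ of $T\in L(p)$. Fix a match. We show that $p$ still matches after $U$ is replaced with $U'$.

*Case 1: $x$ is not an image.* Then all edges from $x$ to its children lie in the piece of one variable. Let $v$ be the lower end of this variable, and let $y$ be the image of $v$.

If $y$ is outside $U$, then all of $U$ lies in the piece, and only its height matters. If $y$ is inside $U$, then (i) gives a vertex $y'$ of $U'$, at least as deep as $y$, with $U'[y']\in L(p[v])$. Let the trunk end at $y'$. It does not become shorter. The covering branch lies entirely in the piece and is at least as high as $U'$, so the piece does not become higher.

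*Case 2: $x$ is the image of a vertex $u$.* The branches at $x$ are divided into consecutive shares, one for each branch of $p[u]$. Let $b_k,\dots,b_l$ be the pattern branches whose shares meet $U$. Only the shares of $b_k$ and $b_l$ can extend beyond $U$. A share that does so belongs to a branch beginning with a variable $[i,j]$.

If the trunk of that variable enters $U$, then the part of the share inside $U$ is matched by the same pattern branch, and the part outside has height at most $j$. Otherwise the part inside $U$ is matched by $[1,j]$. Thus one of the patterns in (ii) matches $U$, and therefore matches $U'$.

Attach the unchanged outside parts to the first and last shares in this match with $U'$. Each resulting share contains a valid trunk, and all its other branches have height at most $j$. So $p[u]$ matches the new subtree at $x$, and the rest of the match is unchanged.

By symmetry, equal summaries imply $U\sim U'$. □

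*Proof of Theorem 1.* Hardness is Lemma 5. For membership, we show that if a counterexample exists, then one has a program of exponential length. All trees below are over $\Lambda_0$ and have height at most $H$.

Write a tree $U\ne\varepsilon$ as $U_{\rm left}\oplus w\cdot U_1\oplus U_{\rm right}$, where $w\cdot U_1$ is a highest branch. Decompose $U_1$ in the same way, and continue down to a leaf. This gives a path of length at most $H$ and at most $2H$ *side blocks*. Each side block is empty or covered, and has fewer edges than $U$.

Replacing a side block with an equivalent tree preserves membership of $U$ in $L(s)$ and $L(t)$. It also preserves the class of $U$, because it preserves heights and a covered occurrence remains covered inside any larger tree.

Process the classes in increasing order of the size of their smallest members. For each class, take a smallest member and replace its side blocks with the representatives already chosen for their classes. The result becomes the representative of the class. It needs only $O(H)$ new program entries. Finally, replace the side blocks of a counterexample with representatives.

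By Lemma 8, the resulting program has exponential length. We can guess it and verify it in exponential time by Lemma 7. □

*Proof of Theorem 2.* By Lemmas 6 and 7, it remains to prove membership in coNP when $t$ is chain-free.

Let $T\notin L(t)$ be a generic instance of $s$. In each piece and at each trunk vertex, the branches of the piece to the left of the trunk form a block, and so do those to the right. Replace each nonempty block with a $\#$-path of the same height. The resulting tree $T'$ is in $L(s)$ and has $O(nJ^2)$ edges.

Suppose that $t$ matches $T'$. No edge of $t$ accepts $\#$. Hence, if an inner vertex of a new path were an image, then $t$ would have a variable-chain. So each new path lies in the piece of a single variable of $t$.

Put the original blocks back. The heights of the pieces do not change. If a trunk ended at the leaf of a new path, let it end at a deepest leaf of the block. We obtain a match of $t$ with $T$, a contradiction. Thus $T'$ is a counterexample of polynomial size, and it can be verified by Lemma 7. □

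**Corollary 1** With bounds in binary, Inclusion for chain-free wildcard patterns is in neither NP nor coNP.

*Proof.* Membership in coNP would give NEXPTIME $=$ NP. Membership in NP would give coNEXPTIME $=$ NP $=$ EXPTIME, and so again NEXPTIME $=$ NP. This contradicts the nondeterministic time hierarchy theorem. □

In particular, no notion of substitution or homomorphism with polynomial-size, efficiently checkable witnesses characterizes inclusion. By Theorem 2, the same holds for height at most 4 unless NP $=$ coNP.

**Remark** Theorem 1 and the PSPACE-completeness in Theorem 2 also hold for patterns with constant edge labels, as in [3], over every nonempty alphabet. In their lower bounds, replace $?$, $a$ and $\#$ with one fixed label; those proofs never distinguish labels. Their upper bounds need only a small set $\Lambda_0$, and labels that occur in neither pattern are interchangeable.

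## 4. Complexity of Language-Maximality

The lower bound must control every frequent pattern whose language is included in that of the given pattern. We use the following lemma for this purpose.

**Lemma 9** Let $p$ and $q$ be chain-free wildcard patterns. If $L(p)\subseteq L(q)$ and $p$ matches both $\min(q)$ and $\max(q)$, then $p\cong q$.

*Proof.* Every tree in $L(p)$ has at least as many edges as $\min(p)$. A tree in $L(p)$ with exactly that many edges has the shape of $\min(p)$, and has a label in $\Lambda_?$ wherever $\min(p)$ has $a$. The same holds for $q$. Since $\min(q)\in L(p)$ and $\min(p)\in L(q)$, we obtain $\min(p)=\min(q)$.

By chain-freeness, the variables correspond to the maximal $\#$-paths whose inner vertices have one child. So $p$ and $q$ agree except possibly in their upper bounds.

We show by induction that two such patterns are isomorphic whenever $\max(p)\in L(q)$ and $\max(q)\in L(p)$. They have equally many branches, so both matches pair corresponding branches. For branches beginning with an edge, apply induction.

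Consider corresponding branches $[i,j]\cdot p'$ and $[i,j']\cdot q'$. In the match with $\max(p)$, the lower end of $[i,j']$ cannot be an inner vertex of the initial $\#$-path of length $j$, since $q$ is chain-free. Hence $j'\ge j$, and by symmetry $j'=j$. The lower end is then exactly the end of that path. So $\max(p')\in L(q')$ and, symmetrically, $\max(q')\in L(p')$. Induction applies. □

*Proof of Theorem 3.* We first prove membership. A frequent pattern $p$ has no more vertices than some tree in $\mathcal D$, and its lower bounds are at most $h_{\mathcal D}$. Reducing larger upper bounds to $h_{\mathcal D}$ preserves its matches in $\mathcal D$ and does not enlarge its language. To refute language-maximality of a frequent $t$, we can therefore guess a pattern $p$ with small bounds and check its frequency. We then verify $L(p)\subseteq L(t)$ and $L(t)\not\subseteq L(p)$ by two queries to a coNP oracle, using Theorem 2. So the complement of the problem is in $\Sigma_2^p$.

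For hardness, we use the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\varphi$, where $\varphi$ is in DNF [14]. Add two universal variables $u,v$ and replace $\varphi$ with
$$(\neg u\wedge\neg v)\vee(\neg u\wedge v)\vee(u\wedge\neg v)\vee(u\wedge v\wedge\varphi),$$
written in DNF. This does not change the answer. From now on $y$ includes $u$ and $v$, and $n$ is the total number of variables.

Let $t_0,t_2,t_m$ be the patterns $\pi(D)$ of the first three terms. Let $t_3,\dots,t_{m-1}$ be those of the other terms, and let $t_1={?}$. Construct $t^*$ and the patterns $S_q$, $q\ne0$, as in Section 3.1 with $B=3$.

The two trees
$$U_0=\#\oplus a\oplus a\cdot a\oplus\#,\qquad U_1=\#\oplus a\cdot a\oplus a\oplus\#$$
are both matched by $\chi_0$ and by $\chi_1$. For $d\in\{0,2,m\}$ and $\eta\in\{0,1\}$, define $C_{d,\eta}=\bigoplus_{k=1}^n a\cdot V_k$ as follows.

- If $z_k$ is existential, then $V_k=U_\eta$.
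- If $z_k\in\{u,v\}$, then $V_k$ is a $\#$-path of length $1+c$, where $c$ is the value required by the term of $t_d$.
- For every other universal variable, $V_k$ is a $\#$-path of length $1+\eta$.

Among $t_0,\dots,t_m$, only $t_d$ matches $C_{d,\eta}$.

Let $X^{d,\eta}$ be the sequence with $C_{d,\eta}$ at index 0 and, at each index $q\ne0$, the tree $\min(S_q)$ if $\eta=0$ and $\max(S_q)$ if $\eta=1$. These sequences are clean, because $?$ does not accept $\#$. By Lemma 2, $t^*$ fits $X^{d,\eta}$ at $-g_d$ and nowhere else.

Let $\mathcal D$ consist of the six trees $\mathrm{Row}(X^{d,\eta})$. Then $h_{\mathcal D}=4$, and $t^*$ matches all six. Put $\sigma=1$ and $Tag=KW=\emptyset$. We show that $t^*$ is language-maximal if and only if $\exists x\,\forall y\,\varphi$ is false.

Suppose that an assignment $\xi$ to $x$ satisfies $\forall y\,\varphi$. Regard $\xi$ as a term and put $s=\pi(\xi)$. The heights of the universal components of a tree in $L(s)$ define an assignment to $y$. The pattern of any term satisfied by $\xi$ and this assignment matches the tree. Hence $L(s^*)\subseteq L(t^*)$ by Lemma 3. The inclusion is strict, because the root of $\min(t^*)$ has too few children for $s^*$. Since $s$ matches all $C_{d,\eta}$, the pattern $s^*$ matches all of $\mathcal D$. So $t^*$ is not language-maximal.

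Conversely, let $p$ be any chain-free wildcard pattern with $\mathcal D\subseteq L(p)\subseteq L(t^*)$. Since $\min(p)\in L(t^*)$, the root of $p$ has at least $G+1$ consecutive edges. Since $p$ matches $\mathcal D$, its root has at most $2G+1$ edges in all, not counting variables. So there is exactly one maximal run of more than $G$ edges, and we can write
$$p=p_{\rm left}\oplus\bigoplus_{q=0}^{G+r}{?}\cdot p_q\oplus p_{\rm right},\qquad 0\le r\le G.$$
Instantiate $p_{\rm left}$ and $p_{\rm right}$ by their minimal generic instances. The inclusion $L(p)\subseteq L(t^*)$ then gives the following property.

$(*)$ For every choice of trees $Z_q\in L(p_q)$, the pattern $t^*$ fits $(Z_0,\dots,Z_{G+r})$ somewhere.

In a match of $p$ with $\mathrm{Row}(X^{d,\eta})$, the run occupies an interval of indices. By $(*)$, this interval contains $[-g_d,G-g_d]$. In particular, it is $[-r,G]$ for $d=0$ and $[-G,r]$ for $d=m$.

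*Case 1: $0<r<G$.* For $-r\le q\le G$, the pattern $p_{q+r}$ matches both $X^{0,0}_q$ and $X^{m,0}_{q-(G-r)}$. We choose an index $q$ as follows, and put $Z=X^{m,0}_{q-(G-r)}$.

- If $G-r$ is none of the $g_k$, take $q=g_1$. Then $Z\notin L(t_1)$ by cleanness.
- If $G-r=g_k$, take $q=g_k$. Then $0<k<m$, and $Z=C_{m,0}$ is matched by neither $t_1$ nor $t_k$.

In both cases $q\ne0$ and $Z\notin L(t_1)\cup L(P_q)$. Replace the entry of $X^{0,0}$ at index $q$ with $Z$. The new sequence is clean and still has $C_{0,0}$ at index 0. By Lemma 2(b), $t^*$ can fit it only at 0, and this fails at index $q$. This contradicts $(*)$, so Case 1 is impossible.

*Case 2: $r=0$.* By $(*)$, we have $L(p_q)\subseteq L(P_q)$ for all $q$. We claim that for each $q$ there is $d\in\{0,2,m\}$ with $q\ne g_d$ and $S_{q-g_d}=P_q$.

If $q=g_k$, any $d\ne k$ will do. Otherwise $P_q=F$. Suppose that some $d$ fails. Then $q=g_d+g_k-g_i$ for some $i\notin\{d,k\}$. If $d'$ also fails, with indices $k',i'$, then
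$$g_d+g_k+g_{i'}=g_{d'}+g_{k'}+g_i.$$
The two multisets of indices are equal, so $i=i'$ and $d'\in\{d,k\}$. Thus at most two of the three candidates fail, which proves the claim.

For this $d$, the pattern $p_q$ matches $\min(P_q)$ in $X^{d,0}$ and $\max(P_q)$ in $X^{d,1}$. By Lemma 9, $p_q\cong P_q$.

In $\mathrm{Row}(X^{0,0})$, the pattern $p_{\rm right}$ matches the single edge $\#$, so $p_{\rm right}=[1,j]$ for some $j$. In $\mathrm{Row}(X^{m,1})$, it matches a tree containing the branch $a\cdot\max(S_1)=a\cdot\max(F)$, so $j\ge4$. Also $j\le4$, because $\max(p)\in L(t^*)$. The same argument applies to $p_{\rm left}$. Hence $p\cong t^*$.

*Case 3: $r=G$.* The pattern $p_G$ matches all six trees $C_{d,\eta}$. Put any tree of $L(p_G)\setminus L(t_1)$ at index 0 of $X^{0,0}$. Then $(*)$ and Lemma 2(b) show that some $t_i$ matches it. So
$$L(p_G)\subseteq\bigcup_i L(t_i).$$
The tree $\min(p_G)$ is not matched by $t_1$, since otherwise $p_G$ would be a single edge. It is therefore matched by some $\pi(D)$. Hence $p_G=\bigoplus_{k=1}^n{?}\cdot\rho_k$ for some patterns $\rho_k$, and $\rho_k$ matches the $k$-th component of every $C_{d,\eta}$.

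Let $z_k$ be existential. If both $\chi_0$ and $\chi_1$ matched $\min(\rho_k)$, then $\rho_k$ would have the branches $?$ and ${?}\cdot{?}$ in some fixed order. It could not then match both $U_0$ and $U_1$. So we can choose $\xi_k\in\{0,1\}$ with $\min(\rho_k)\notin L(\chi_{1-\xi_k})$.

If $z_k$ is universal, then $\rho_k$ matches the $\#$-paths of lengths 1 and 2.

Given any assignment to $y$, use these paths as the universal components and the trees $\min(\rho_k)$ as the existential components. The resulting tree is in $L(p_G)$, so it is matched by some $\pi(D)$. By the choice of $\xi$, the term $D$ is satisfied by $\xi$ and the given assignment. Hence $\exists x\,\forall y\,\varphi$ is true.

If the formula is false, only Case 2 can occur, and $t^*$ is language-maximal. This proves $\Pi_2^p$-hardness.

It remains to see that $t^*$ is always substitution-maximal. Let the pattern $p$ above be obtained from $t^*$ by a substitution. The $G+1$ edges at the root of $t^*$ then occupy a fixed position in the run of $p$. So there is one $\delta$ with $L(p_{\delta+q})\subseteq L(P_q)$ for all $0\le q\le G$. The sequence $X^{0,0}$ forces $\delta=r$, and $X^{m,0}$ forces $\delta=0$. Hence $r=0$, and Case 2 gives $p\cong t^*$. □

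## 5. Conclusions

Under the label assumptions of [1], we have classified language inclusion for ordered tree patterns with height-constrained variables. It is coNEXPTIME-complete with binary bounds, with or without variable-chains. With unary bounds it is PSPACE-complete in general and coNP-complete without variable-chains. We have also shown that recognizing language-maximal frequent chain-free patterns is $\Pi_2^p$-complete, even for six trees of height 4.

These results justify the use of substitution in [1] and show what it gives up. An output of the mining algorithm may admit a strictly more specific frequent pattern, and detecting this is $\Sigma_2^p$-complete. We have not determined whether one language-minimal pattern for a given set of trees can be found in polynomial time when variable-chains are allowed. The corresponding classification for unordered patterns [6] is also left for future work.
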